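# Consumption and investment under a tight uniform Expected Shortfall bound: the value of adapted strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consumption and investment with logarithmic utility in a Black–Scholes market with deterministic coefficients and non-zero market price of risk $\theta$. Wealth is nonnegative, and at every date its Expected Shortfall at tail probability $\alpha$ may not exceed a fraction $\zeta$ of the pure bond investment. Klüppelberg and Pergamenchtchikov treated this problem for deterministic strategies. We admit all adapted strategies and determine the optimal value as $\zeta\to0$ up to a bounded error. The largest sure amount that can be withdrawn at time $t$ has the exact order
$$
\zeta^{\kappa_t}\Big(\ln\frac1\zeta\Big)^{(1-\kappa_t)/2},\qquad
\kappa_t=\exp\Big(-\frac{\int_0^t|\theta_u|^2\,du}{2(\alpha^{-1}-1+\ln\alpha)}\Big).
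$$
For $\zeta=0$ only the bond is feasible, although the market admits Expected Shortfall arbitrage when the bound is imposed at the horizon alone.

## 1 Introduction

A limit on the Expected Shortfall (ES) of a portfolio is meant to restrict what its owner can gain by taking tail risk. How well it does so depends on the dates at which it applies and on the strategies that are available.

Klüppelberg and Pergamenchtchikov [13, 14] measure the loss against the pure bond investment, as in Emmer, Klüppelberg and Korn [8]. They require the ES to stay below a fraction $\zeta$ of that investment at every date in $[0,T]$. Under a condition on the confidence level they find the best *deterministic* strategy explicitly, and for small $\zeta$ it is riskless. Nguyen [15] extends this approach to jump diffusions. The restriction to deterministic strategies is motivated in [14] by the fact that the market coefficients are deterministic.

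For adapted strategies the literature mostly bounds the risk of terminal wealth; see Basak and Shapiro [4] and, recently, Hu, Pesenti and Shi [11]. Such a bound is weak. Armstrong and Brigo [2] show that the Black–Scholes market contains *ES arbitrage* at every confidence level: selling a far out-of-the-money digital option produces a gain without positive ES. Related results are due to Herdegen and Khan [10]. Cuoco, He and Isaenko [5] and Armstrong, Brigo and Tse [3] instead re-evaluate the conditional risk of the current position, which amounts to a pointwise restriction on that position. The uniform bound of [14] is of neither type. It restricts every marginal law of the wealth process and puts no pointwise limit on positions.

We ask: **how much can an adapted investor consume under the uniform ES bound when $\zeta$ is small?** The deterministic theory suggests an amount of order $\zeta$, while ES arbitrage suggests an amount of order one. To our knowledge the question has not been considered before.

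Both orders are wrong. Assume that the market price of risk is not zero and that wealth is nonnegative. We show that the amount which can be withdrawn at time $t$ is, up to constant factors,
$$
\varepsilon_t=\zeta^{\kappa_t}\big(\ln(1/\zeta)\big)^{(1-\kappa_t)/2},
$$
with $\kappa_t$ as in the abstract. This gives the value of the problem of [14] over all adapted strategies up to an error that stays bounded as $\zeta\to0$. No relation between the confidence level, the horizon and the market price of risk is needed.

The main conclusion for this market is as follows. *Monitoring the Expected Shortfall at all dates removes ES arbitrage, but a risk allowance $\zeta$ can still be turned into a sure payment of the much larger order $\varepsilon_T$.*

The proofs use several known ideas. The sale of digital options comes from [2]. Deflating by the state price density times a decreasing process goes back to He and Pagès [9] and El Karoui and Jeanblanc-Picqué [7]. Comparing arithmetic and geometric averages is familiar from Asian options, and separating rare events by their last exceedance is familiar from extreme value theory.

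Section 2 describes the model and two benchmark cases. Section 3 states the main results, and Section 4 proves them. Three technical lemmas are proved in the Appendix, one part of which serves the upper bound and the other the lower bound.

## 2 Formulating the problem

### 2.1 The model

We use the market of [14]. It has one bond and $d$ stocks, driven by a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. The interest rate $r_t$, the appreciation rates $\mu_t$ and the invertible volatility matrix $\sigma_t$ are deterministic càdlàg functions. Set
$$
\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1),\qquad R_t=\int_0^tr_u\,du,\qquad \|\theta\|_t^2=\int_0^t|\theta_u|^2du .
$$
**Throughout, $0<\|\theta\|_T<\infty$ and $0<\alpha<1$.**

A control $\nu=(y_t,v_t)$ with values in $\mathbb R^d\times\mathbb R_+$ generates the wealth
$$
dX_t=X_t(r_t+y_t'\theta_t-v_t)\,dt+X_t\,y_t'\,dW_t,\qquad X_0=x>0,
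$$
and has the expected utility
$$
J(x,\nu)=\mathbf E\Big(\int_0^T\ln(v_tX_t)\,dt+\ln X_T\Big).
$$
As in [14], $\mathcal V$ denotes the class of progressively measurable controls for which $|y|^2$, $v$ and $(\ln v)^-$ are a.s. integrable on $[0,T]$, and the negative parts of the logarithms in $J$ are integrable. The deterministic controls form the subclass $\mathcal U$.

For a random variable $G$ bounded from below, with lower quantiles $q_u(G)$, put
$$
m_\alpha(G)=\frac1\alpha\int_0^\alpha q_u(G)\,du .
$$
The Expected Shortfall is $\mathrm{ES}_t(\nu,\alpha)=xe^{R_t}-m_\alpha(X_t)$. On $\mathcal U$ this is the definition of [14]. For laws with atoms it is the usual coherent version [1]. Our problem is to evaluate
$$
J^*(x,\zeta)=\sup\big\{J(x,\nu):\ \nu\in\mathcal V,\ \ \mathrm{ES}_t(\nu,\alpha)\le\zeta xe^{R_t}\ \text{ for all }t\in[0,T]\big\}. \tag{2.1}
$$

It is convenient to measure wealth in units of $xe^{R_t}$ and to allow lump-sum withdrawals. Let $\widetilde W_t=W_t+\int_0^t\theta_u\,du$.

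**Definition 2.1.** A *plan* is a pair $(Y,D)$, where $D$ is adapted, nondecreasing and right-continuous with $D_{0-}=0$, and
$$
Y_t=1+\int_0^t\psi_u'\,d\widetilde W_u-D_t\ \ge0,\qquad 0\le t\le T,
$$
for some progressively measurable $\psi$ with $\|\psi\|_T<\infty$ a.s. For $0\le\zeta<1$, the plan is *$\zeta$-feasible* if $m_\alpha(Y_t)\ge1-\zeta$ for all $t\in[0,T]$.

A control defines a plan through $Y_t=X_te^{-R_t}/x$, $\psi=Yy$ and $\dot D=vY$. The constraint in (2.1) says that this plan is $\zeta$-feasible. Moreover,
$$
J(x,\nu)=A(x)+\mathbf E\Big(\int_0^T\ln\dot D_t\,dt+\ln Y_T\Big),\qquad
A(x)=(T+1)\ln x+\int_0^TR_t\,dt+R_T. \tag{2.2}
$$

### 2.2 First results

The next proposition records two benchmarks. Part (a) is a simple variant of the computations in [14], and part (b) is the construction of [2].

**Proposition 2.2.** *The following hold as $\zeta\to0$.*

(a) *If $\alpha<1/2$ and $\mathcal V$ is replaced by $\mathcal U$, the value of (2.1) is $T\ln\zeta+O(1)$.*

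(b) *If the bound in (2.1) is imposed only for $t\in[t_0,T]$, where $t_0\le T$ is fixed and $\|\theta\|_{t_0}>0$, the value is $O(1)$.*

## 3 Optimization over adapted strategies: main results

### 3.1 The optimal value

Define
$$
h=\frac1\alpha-1+\ln\alpha>0,\qquad
\kappa_t=\exp\Big(-\frac{\|\theta\|_t^2}{2h}\Big),\qquad
\varepsilon_t=\zeta^{\kappa_t}\Big(\ln\frac1\zeta\Big)^{(1-\kappa_t)/2}. \tag{3.1}
$$

**Theorem 3.1.** *As $\zeta\to0$,*
$$
J^*(x,\zeta)=A(x)+\ln\zeta\int_0^T\kappa_t\,dt+\frac12\,\ln\ln\frac1\zeta\,\int_0^T(1-\kappa_t)\,dt+O(1).
$$
*The error bound depends only on $\alpha$, $T$ and $\|\theta\|_T$. Up to such an error, the value is attained by a control with deterministic consumption $v_tX_t$ and with $X_t\ge xe^{R_t}/2$.*

Since $\int_0^T\kappa_t\,dt$ lies strictly between $0$ and $T$, the value differs from both benchmarks of Proposition 2.2 already in the leading term.

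Theorem 3.1 follows from a statement that involves no utility function. Up to constants, the continuum of ES constraints acts on withdrawals as one budget constraint with prices $1/\varepsilon_t$.

**Theorem 3.2.** *There are positive constants $c$, $C$, $\zeta_0$, depending only on $\alpha$ and $\|\theta\|_T$, such that the following hold for $0<\zeta<\zeta_0$.*

(i) *There is a positive continuous adapted process $\widehat U$ with $\mathbf E\widehat U_t\ge\alpha$ and $\mathbf E(\ln\widehat U_t)^-\le C$ for all $t$, such that every $\zeta$-feasible plan satisfies*
$$
\mathbf E\int_{[0,T]}\widehat U_t\,\frac{dD_t}{\varepsilon_t}\le C
\qquad\text{and}\qquad
\mathbf E(1-\zeta-Y_T)^+\le C\,\varepsilon_T\ln\frac1\zeta. \tag{3.2}
$$

(ii) *Every deterministic withdrawal process $D$ with*
$$
\int_{[0,T]}\frac{dD_t}{\varepsilon_t}\le c
$$
*belongs to a $\zeta$-feasible plan $(Y,D)$ with $|Y+D-1|\le1/4$ and $Y\ge1/2$.*

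### 3.2 Marginal cases

We first consider a single withdrawal.

**Corollary 3.3.** *Let $D_t^*(\zeta)$ be the supremum of the numbers $a$ for which $D=a\mathbf 1_{[t,T]}$ belongs to a $\zeta$-feasible plan. For $0<\zeta<\zeta_0$ and all $t\in[0,T]$,*
$$
c\,\varepsilon_t\le D_t^*(\zeta)\le \frac C\alpha\,\varepsilon_t .
$$

For example, fix the risk limit $\ell=\zeta x$ in money terms and let the capital $x$ tend to infinity. The largest sure discounted payment at time $T$ then has the order $\ell^{\kappa_T}\big(x\sqrt{\ln(x/\ell)}\big)^{1-\kappa_T}$.

The second case is a risk limit equal to zero. It should be compared with Proposition 2.2(b).

**Corollary 3.4.** *The only $0$-feasible plan is $Y\equiv1$, $D\equiv0$.*

The third case is pure investment.

**Corollary 3.5.** *As $\zeta\to0$,*
$$
\sup\{\mathbf E\ln Y_T:\ (Y,0)\text{ is a }\zeta\text{-feasible plan}\}=\zeta^{\kappa_T+o(1)}.
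$$

### 3.3 Conclusion

The strategy behind Theorem 3.2(ii) repeatedly sells digital options on rare events. The expected market value of each liability decays under $\mathbf P$, which frees risk capacity for a larger sale. The solvency condition limits how rare the events can be, and hence how fast the liabilities decay.

In the clock $s=\|\theta\|_t^2$, the leading factor $\zeta^{\kappa_t}$ solves
$$
\frac{d\varepsilon}{ds}=\frac{\varepsilon\ln(1/\varepsilon)}{2h},\qquad \varepsilon(0)=\zeta .
$$
This equation is not Lipschitz at zero, yet it has no nontrivial solution starting there. These two properties correspond to Corollaries 3.3 and 3.4. The constant $h$ is the Cramér transform of the standard exponential law at $1/\alpha$. It enters through the lower tail of an exponential functional of Brownian motion, whose perpetual version has an inverse gamma law (Dufresne [6]).

For $\alpha=0.05$ and $\|\theta\|_T^2=5$ one finds $\kappa_T\approx0.86$. The results are asymptotic. We do not optimize the constants, and we do not identify an exact maximizer for fixed $\zeta$.

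## 4 Auxiliary results and proofs

The functional $m_\alpha$ is monotone, concave and positively homogeneous, and it commutes with the addition of constants. With $q=q_\alpha(G)$ it satisfies
$$
\alpha\,m_\alpha(G)=\alpha q-\mathbf E(q-G)^+; \tag{4.1}
$$
see [1].

**Lemma 4.1.** *Let $G$ be bounded from below.*

(a) *If $m_\alpha(G)\ge0$, and $\phi$ is a random variable with $0\le\phi\le1$ and $\mathbf E\phi\ge\alpha$, then $\mathbf E(\phi G)\ge(\mathbf E\phi/\alpha-1)\,\mathbf EG^-$.*

(b) *If $G\le0$, then $m_\alpha(G)\ge\mathbf EG/\alpha$.*

**Proof.** In (a) we have $q\ge m_\alpha(G)\ge0$, so (4.1) gives $\mathbf EG^-\le\mathbf E(q-G)^+\le\alpha q$. Hence
$$
\mathbf E(\phi G)\ge q\,\mathbf E\phi-\mathbf E(q-G)^+\ge(\mathbf E\phi-\alpha)q\ge(\mathbf E\phi/\alpha-1)\,\mathbf EG^-.
$$
Part (b) holds because all quantiles of $G$ are nonpositive. $\square$

**The clock.** Put $s_t=\|\theta\|_t^2$ and $S=s_T$. A deterministic time change gives a Brownian motion $B$ on $[0,S]$ with $B_{s_t}=\int_0^t\theta_u'\,dW_u$. On an enlarged probability space we continue it beyond $S$ by an independent Brownian motion. Let $(\mathcal G_s)$ be its filtration. Set
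$$
Z_s=e^{-B_s-s/2}\quad(s\le S),\qquad d\mathbf Q=Z_S\,d\mathbf P,\qquad \widetilde B_s=B_s+s\wedge S .
$$
Then $\widetilde W$ and $\widetilde B$ are $\mathbf Q$-Brownian motions, and $Z_s^{-1}=e^{\widetilde B_s-s/2}$. We have $\mathcal G_{s_t}\subset\mathcal F_t$, and the increments of $\widetilde B$ after $s_t$ are $\mathbf Q$-independent of $\mathcal F_t$.

For every plan, $Y+D$ is a nonnegative $\mathbf Q$-local martingale, hence a supermartingale. By Jensen's inequality,
$$
\mathbf E_{\mathbf Q}(Y_t+D_t)\le1,\qquad \mathbf E\ln Y_t\le-\mathbf E\ln Z_{s_t}\le S/2. \tag{4.2}
$$

**Proof of Proposition 2.2.** (a) Let $-\bar q<0$ be the standard normal $\alpha$-quantile. Put $a=-\ln(1-\zeta)$ and $V_t=\int_0^tv_u\,du$. For $\nu\in\mathcal U$ the variable $Y_t$ is lognormal, and the inequality $q_\alpha(Y_t)\ge m_\alpha(Y_t)\ge1-\zeta$ implies
$$
V_t+\bar q\,\|y\|_t\le a+\int_0^ty_u'\theta_u\,du .
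$$
Divide $[0,T]$ into finitely many intervals $[t_{i-1},t_i]$ on which the $L^2$-norm of $\theta$ is at most $\bar q/2$. Then $\frac12\bar q\|y\|_{t_i}\le a+\|\theta\|_T\|y\|_{t_{i-1}}$. Therefore $\|y\|_T=O(\zeta)$ and $V_T=O(\zeta)$, uniformly over feasible $\nu$. The upper bound follows from (2.2), (4.2) and $\int_0^T\ln v_t\,dt\le T\ln(V_T/T)$. For the lower bound take $y=0$ and $\dot D=\zeta/T$.

(b) The value is bounded above by that of the unconstrained problem, which is finite. Let $O=\{Z_{s_{t_0}}>2/\alpha\}$, so that $0<\mathbf P(O)\le\alpha\mathbf Q(O)/2$. Take
$$
D_t=\frac{t\,\mathbf Q(O)}{8T},\qquad Y_t=1+\frac{\mathbf Q(O)-\mathbf Q(O\mid\mathcal F_t)}4-D_t\ \ge\frac58 .
$$
This is a plan, because bounded $(\mathbf Q,\mathcal F_t)$-martingales are stochastic integrals with respect to $\widetilde W$ [12, Section 1.6]. By Lemma 4.1(b), $m_\alpha(Y_t)\ge1$ for $t\ge t_0$. The corresponding control is admissible and does not depend on $\zeta$. $\square$

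**The parameters.** For small $\zeta$ define $\Lambda>1$ by
$$
\sqrt\Lambda\,e^{-\Lambda}=\zeta .
$$
For $s\ge0$ put
$$
k_s=\frac{\Lambda}{2h}\,e^{-(s\wedge S)/(2h)},\qquad K_s=\int_0^sk_v\,dv,\qquad k_*=k_S=\frac{\kappa_T\Lambda}{2h}.
$$
Then $\zeta e^{K_{s_t}}=\zeta^{\kappa_t}\Lambda^{(1-\kappa_t)/2}$. For small $\zeta$ we obtain
$$
K_s+2hk_s=\Lambda\quad(s\le S),\qquad \varepsilon_t\le\zeta e^{K_{s_t}}\le2\varepsilon_t. \tag{4.3}
$$
We also write $b=1-\alpha$, $\gamma=b/\alpha$, and
$$
n(u)=\frac{\alpha}{(1-bu)^2},\qquad N(u)=\int_0^un(w)\,dw=\frac{\alpha u}{1-bu}\le u,\qquad0\le u\le1 .
$$
The function $n$ is a probability density on $[0,1]$.

From now on $c$ and $C$ denote positive constants that depend only on $\alpha$ and $S$ and may change from line to line. All statements are made for $\Lambda$ above a threshold depending only on $\alpha$ and $S$.

### 4.1 Results and proof for Theorem 3.2(i)

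Let $\varphi(w)=\min(w^+,1)$ and $\beta=\alpha e^{L/\Lambda}$, where $L$ is a constant. On $[0,S]$ consider the equation, with Lipschitz coefficients,
$$
d\xi_s=\Big[k_s^2\Big(1-\frac{\varphi(\xi_s)}{\beta}\,e^{-\xi_s/k_s}\Big)-\frac{k_s}2-\frac{\xi_s}{2h}\Big]ds-k_s\,dB_s,\qquad
\xi_0=\frac{\ln\Lambda}{2\gamma}. \tag{4.4}
$$
Set $U_s=\beta e^{\xi_s/k_s}$ and $\phi_s=\varphi(\xi_s)$. Since $\dot k_s=-k_s/(2h)$,
$$
d\ln U_s=\big(k_s(1-\phi_s/U_s)-\tfrac12\big)\,ds-dB_s .
$$
Consequently the positive process $H_s=e^{-K_s}U_s/Z_s$ is nonincreasing, with
$$
\dot H_s=-k_se^{-K_s}\phi_s/Z_s,\qquad H_0=U_0\le1. \tag{4.5}
$$
Finally, define
$$
\Gamma_s=\int_s^Sk_ve^{-(K_v-K_s)}\frac{Z_s}{Z_v}\,dv+e^{-(K_S-K_s)}\frac{Z_s}{Z_S}.
$$
Under $\mathbf Q$ this variable is independent of $\mathcal G_s$. The next two lemmas are proved in Appendix A.1.

**Lemma 4.2.** *The constant $L>0$ can be chosen, depending only on $\alpha$ and $S$, so that for all $s\le S$*
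$$
\mathbf E\phi_s\ge\alpha,\qquad \mathbf E(U_s\wedge1)\ge\alpha(1+1/\Lambda),\qquad \mathbf E(\ln U_s)^-\le C .
$$

**Lemma 4.3.** *For $0\le s\le S$ and $0\le w\le\sqrt\Lambda$,*
$$
\mathbf Q\big(\Gamma_s<\alpha e^{w/k_s}\big)\le C\Lambda^{-1/2}\exp(-2hk_s+2\gamma w).
$$

We fix $L$ as in Lemma 4.2.

**Proposition 4.4.** *We have $e^{-K_S}\,\mathbf E(U_S-1)^+\le C\zeta$.*

**Proof.** Consider the non-adapted process
$$
\Xi_s=e^{-K_s}Z_s^{-1}(U_s-\Gamma_s)=H_s-\int_s^S\frac{k_ve^{-K_v}}{Z_v}\,dv-\frac{e^{-K_S}}{Z_S}.
$$
Since $\Gamma_S=1$, the quantity to be bounded is $\mathbf E_{\mathbf Q}\Xi_S^+$. By (4.5), along every path
$$
\Xi_S^+=\Xi_0^++\int_0^Sk_se^{-K_s}Z_s^{-1}(1-\phi_s)\,\mathbf 1_{\{\Gamma_s<U_s\}}\,ds .
$$
If $\phi_s<1$, then $U_s<\beta e^{1/k_s}$. The independence of $\Gamma_s$ and $Z_s$, together with $\mathbf E_{\mathbf Q}Z_s^{-1}=1$, gives
$$
\mathbf E_{\mathbf Q}\Xi_S^+\le\mathbf Q(\Gamma_0<U_0)+\int_0^Sk_se^{-K_s}\,\mathbf Q(\Gamma_s<\beta e^{1/k_s})\,ds .
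$$
Apply Lemma 4.3 with $w=\xi_0+L/(2h)$ to the first term, and with $w=1+Lk_s/\Lambda\le C$ to the second. By (4.3) the sum is at most
$$
C\Lambda^{-1/2}e^{-\Lambda}(\Lambda+K_S)\le C\zeta .\qquad\square
$$

**Proof of Theorem 3.2(i).** Put $\widehat U_t=U_{s_t}$. Its stated properties follow from Lemma 4.2.

Let $(Y,D)$ be $\zeta$-feasible and let $G_t=Y_t-1+\zeta$. Thus $G_t\ge-1$ and $m_\alpha(G_t)\ge0$. By the product rule,
$$
H_{s_t}Y_t+\int_{[0,t]}H_{s_u}\,dD_u-\int_0^tY_u\,dH_{s_u}
$$
is a nonnegative $\mathbf Q$-local martingale starting at $H_0$. Its expectation at $T$ is therefore at most $H_0$. Subtracting the identity $(1-\zeta)\big(H_S-\int_0^TdH_{s_u}\big)=(1-\zeta)H_0$, we get
$$
\mathbf E_{\mathbf Q}\Big(H_SG_T+\int_{[0,T]}H_{s_t}\,dD_t-\int_0^TG_t\,dH_{s_t}\Big)\le\zeta. \tag{4.6}
$$
Each of the three terms is bounded from below, so they can be treated separately.

By (4.5) and Lemmas 4.1(a) and 4.2, the third term has expectation
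$$
\int_0^Tk_{s_t}e^{-K_{s_t}}\,\mathbf E(\phi_{s_t}G_t)\,|\theta_t|^2\,dt\ge0 .
$$
Since $D$ is adapted and $Z_{s_t}$ is the density process of $\mathbf Q$, the second has expectation $\mathbf E\int_{[0,T]}e^{-K_{s_t}}\widehat U_t\,dD_t$. For the first, write $U_S=(U_S\wedge1)+(U_S-1)^+$. The same two lemmas and $G_T\ge-1$ give
$$
\mathbf E_{\mathbf Q}(H_SG_T)=e^{-K_S}\,\mathbf E(U_SG_T)\ge e^{-K_S}\Big(\frac{\mathbf EG_T^-}{\Lambda}-\mathbf E(U_S-1)^+\Big).
$$
Inserting these facts and Proposition 4.4 into (4.6) yields
$$
\mathbf E\int_{[0,T]}\frac{\widehat U_t\,dD_t}{\zeta e^{K_{s_t}}}+\frac{\mathbf EG_T^-}{\Lambda\,\zeta e^{K_S}}\le C .
$$
By (4.3) and $\Lambda\sim\ln(1/\zeta)$, this proves (3.2). $\square$

### 4.2 Results and proof for Theorem 3.2(ii)

The strategy sells digital options on the events supplied by the next lemma, which is proved in Appendix A.2. These events are disjoint, so the same capital covers all the options.

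**Lemma 4.5.** *There is a constant $L'$, depending only on $\alpha$ and $S$, with the following property. Let $\Delta=L'/\Lambda$ and $j^*=\lfloor K_S/\Delta\rfloor$, and define $\tau_j$ by $K_{\tau_j}=j\Delta$. Then there are pairwise disjoint events $E_1,\dots,E_{j^*}$ such that $E_j$ is determined by the increments of $\widetilde B$ after $\tau_j$, and*
$$
\mathbf Q(E_j)\ge c\,\zeta e^{j\Delta}/\Lambda. \tag{4.7}
$$
*Moreover, $P_j(s)=\mathbf Q(E_j\mid\mathcal G_s)/\mathbf Q(E_j)$ satisfies*
$$
\mathbf EP_j(s)\le\alpha\,n\big(e^{j\Delta-K_s}\big)\,(1+C/\Lambda),\qquad \tau_j\le s\le S. \tag{4.8}
$$

Note that $P_j(s)=1$ for $s\le\tau_j$. The event $E_j$ may depend on the auxiliary continuation of $B$. Nevertheless, $P_j(s_t)=\mathbf Q(E_j\mid\mathcal F_t)/\mathbf Q(E_j)$ is a bounded $(\mathbf Q,\mathcal F_t)$-martingale. It can therefore be replicated on $[0,T]$ in the original market.

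**Proposition 4.6.** *There are $(\mathbf Q,\mathcal F_t)$-martingales $M^0,\dots,M^{j^*}$ with $M^l_0=0$ and $|M^l|\le1/4$, and a nondecreasing map $l:[0,T]\to\{0,\dots,j^*\}$, such that*
$$
\zeta+m_\alpha\big(M^{l(u)}_t\big)\ge c\,\varepsilon_u\,\mathbf 1_{\{u\le t\}},\qquad u,t\in[0,T]. \tag{4.9}
$$

**Proof.** For $c_1\in(0,1/4]$ and $\lambda\in[0,1/2]$ set
$$
p_j=c_1\zeta\,\Delta\,e^{(1-\lambda)j\Delta},\qquad M_t^l=\sum_{j=1}^lp_j\big(1-P_j(s_t)\big).
$$
By (4.7) we can fix $c_1$, independently of $\lambda$, so that $p_j/\mathbf Q(E_j)\le1/4$ for all $j$. By disjointness, $\sum_jp_j\mathbf 1_{E_j}/\mathbf Q(E_j)\le1/4$. Hence both $\sum_{j\le l}p_j$ and $\sum_{j\le l}p_jP_j(s_t)$ lie in $[0,1/4]$, and $|M^l|\le1/4$.

Fix $t$ and $l$. Write $K=K_{s_t}$, $i=\min(l,\lfloor K/\Delta\rfloor)$ and $\omega=i\Delta\le K$. Only the terms with $j\le i$ contribute to $M_t^l$. By Lemma 4.1(b) and (4.8),
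$$
m_\alpha(M_t^l)\ge\sum_{j=1}^ip_j\Big(1-n(e^{j\Delta-K})-\frac C\Lambda\Big).
$$
On $[0,\omega]$ the derivative of $w\mapsto e^{(1-\lambda)w}\big(1-n(e^{w-K})\big)$ is bounded in modulus by $Ce^{(1-\lambda)w}$. Comparing the sum with an integral, we obtain
$$
\frac{m_\alpha(M_t^l)}{c_1\zeta}\ge\int_0^\omega e^{(1-\lambda)w}\big(1-n(e^{w-K})\big)\,dw-\frac{C_1}\Lambda\,e^{(1-\lambda)\omega}, \tag{4.10}
$$
where $C_1$ does not depend on $\lambda\in[0,1/2]$.

Let $\chi(u)=1-N(u)/u=b(1-u)/(1-bu)$. Then $b(1-u)\le\chi(u)\le1$, and
$$
\frac{d}{dw}\big(e^w\chi(e^{w-K})\big)=e^w\big(1-n(e^{w-K})\big).
$$
After an integration by parts, the integral in (4.10) becomes
$$
e^{(1-\lambda)\omega}\chi(e^{\omega-K})-\chi(e^{-K})+\lambda\int_0^\omega e^{(1-\lambda)w}\chi(e^{w-K})\,dw .
$$
The last integral is at least
$$
be^{-\lambda\omega}\int_0^\omega e^w(1-e^{w-\omega})\,dw\ge\frac b2\,e^{(1-\lambda)\omega}-1 .
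$$
Choose $\lambda=2C_1/(b\Lambda)$. This absorbs the error term in (4.10). Since $\omega\le\Lambda$, we also have $e^{-\lambda\omega}\ge e^{-2C_1/b}$. Using $c_1\le1/4$ we arrive at
$$
\zeta+m_\alpha(M_t^l)\ge\frac\zeta2+c\,\zeta e^{\omega}\big(1-e^{\omega-K}\big). \tag{4.11}
$$

Now put $l(u)=\lfloor(K_{s_u}-1)^+/\Delta\rfloor$. If $u>t$ or $K_{s_u}<1$, then (4.9) follows from the term $\zeta/2$ in (4.11) and from (4.3). Otherwise $\omega=l(u)\Delta\in[K_{s_u}-2,\,K_{s_u}-1]$ and $K\ge K_{s_u}$. The second term in (4.11) is then at least $c\,\zeta e^{K_{s_u}}\ge c\,\varepsilon_u$. $\square$

**Proof of Theorem 3.2(ii).** Let $c$ be the constant in (4.9), and suppose that $I=\int_{[0,T]}dD_u/\varepsilon_u\le c$. The case $I=0$ is trivial. Otherwise form the finite convex combination
$$
M_t=\frac1I\int_{[0,T]}M_t^{l(u)}\,\frac{dD_u}{\varepsilon_u}.
$$
Concavity of $m_\alpha$ and (4.9) give
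$$
\zeta+m_\alpha(M_t)\ge \frac{c}{I}\,D_t\ge D_t .
$$
Set $Y=1+M-D$. Then $m_\alpha(Y_t)\ge1-\zeta$. Since $|M|\le1/4$ and $D_T\le c\,\zeta e^{K_S}\le2c\,\varepsilon_T\to0$, we have $Y\ge1/2$ for small $\zeta$. By martingale representation, $(Y,D)$ is a plan. $\square$

### 4.3 Proofs of the remaining results of Section 3

**Proof of Theorem 3.1.** For a feasible control, the inequality $\ln a\le a$ gives
$$
\ln\dot D_t\le\ln\varepsilon_t+\widehat U_t\dot D_t/\varepsilon_t+(\ln\widehat U_t)^- .
$$
By (2.2), (4.2) and Theorem 3.2(i),
$$
J(x,\nu)\le A(x)+\int_0^T\ln\varepsilon_t\,dt+C(1+T).
$$
Conversely, apply Theorem 3.2(ii) with $\dot D_t=c\,\varepsilon_t/T$. Since $1/2\le Y\le5/4$, the control $y=\psi/Y$, $v=\dot D/Y$ is admissible. It satisfies the constraint, and
$$
J(x,\nu)\ge A(x)+\int_0^T\ln\varepsilon_t\,dt+T\ln(c/T)-\ln2 .
$$
It remains to insert (3.1). $\square$

**Proof of Corollary 3.3.** Apply both parts of Theorem 3.2 to $D=a\mathbf 1_{[t,T]}$, and use $\mathbf E\widehat U_t\ge\alpha$. $\square$

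**Proof of Corollary 3.4.** A $0$-feasible plan is $\zeta$-feasible for every $\zeta$. Letting $\zeta\to0$ in the second inequality of (3.2) gives $Y_T\ge1$ a.s. By (4.2), $Y_T=1$ and $D_T=0$. Thus $Y$ is a continuous $\mathbf Q$-supermartingale with $Y_0=Y_T=1$, and so $Y\equiv1$. $\square$

**Proof of Corollary 3.5.** For the upper bound let $G=Y_T-1+\zeta$ and $0<p<1$. All moments of $Z_S$ and $1/Z_S$ are finite, and $G^-\le1$. Hölder's inequality and (4.2) therefore give
$$
\mathbf E\ln Y_T\le\frac1p\,\mathbf E(G^+)^p\le C_p\big(\mathbf E_{\mathbf Q}G^+\big)^p,\qquad
\mathbf E_{\mathbf Q}G^+\le\zeta+\mathbf E_{\mathbf Q}G^-\le\zeta+C_p(\mathbf EG^-)^p .
$$
By (3.2) the supremum is at most $\zeta^{p^2\kappa_T+o(1)}$, and $p$ can be taken arbitrarily close to $1$.

For the lower bound take the plan of Theorem 3.2(ii) with a single withdrawal $c\,\varepsilon_T$ at time $T$, and put $M=Y+D-1$. Then $|M|\le1/4$ and $m_\alpha(M_t)\ge-\zeta$ for all $t$, so $(1+bM,0)$ is a $\zeta$-feasible plan. Since $\kappa_T<1$, for small $\zeta$
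$$
\mathbf EM_T\ge m_\alpha(M_T)\ge c\,\varepsilon_T-\zeta\ge c\,\varepsilon_T/2 .
$$
Lemma 4.1(a) with $\phi=1$ gives $b\,\mathbf E|M_T|\le(1+\alpha)\mathbf EM_T$. As $\ln(1+a)\ge a-|a|/4$ for $|a|\le1/4$, and more precisely $\ln(1+a)\ge a-a^2$ there, we conclude that
$$
\mathbf E\ln(1+bM_T)\ge b\,\mathbf EM_T-\frac{b^2}4\,\mathbf E|M_T|\ge\frac b2\,\mathbf EM_T\ge\frac{bc}4\,\varepsilon_T .\qquad\square
$$

## Appendix

### A.1 Results for Section 4.1

**Proof of Lemma 4.2.** In this proof the constants $C$ do not depend on $L$, although the threshold for $\Lambda$ may. The function
$$
g(w)=1-\frac{\varphi(w)}\beta-\frac{1+w^+}{k_*}
$$
is Lipschitz and nonincreasing. Once $2hk_*\ge1$, the drift in (4.4) is at least $k_s^2\,g(\xi_s)$.

Let $\pi$ be the probability density proportional to $\exp\big(2\int_0^wg\big)$. Put $\gamma_\beta=1/\beta-1$. For large $\Lambda$,
$$
\gamma\ge\gamma_\beta\ge\gamma-\frac{L}{\alpha\Lambda}\ge\frac\gamma2 .
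$$
Furthermore, $1/2\le g\le1$ on $(-\infty,0]$, $g\le1$ on $[0,1]$, and $g\le-\gamma_\beta$ on $[1,\infty)$. The normalizing integral of $\pi$ is therefore at least $1/2$, and
$$
\pi(w)\le2e^w\quad(w\le0),\qquad \pi(w)\le Ce^{-2\gamma_\beta w}\quad(w\ge0).
$$
It follows that
$$
\int|w|\,\pi(w)\,dw\le C,\qquad \int(w-\xi_0)^+\pi(w)\,dw\le C\Lambda^{-\gamma_\beta/\gamma}\le\frac C\Lambda. \tag{A.1}
$$
Since $\int g\pi=\frac12\int\pi'=0$, we also have
$$
\int\varphi\,\pi\ge\beta(1-C/\Lambda). \tag{A.2}
$$

Let $\underline\xi$ solve $d\underline\xi_s=k_s^2\,g(\underline\xi_s)\,ds-k_s\,dB_s$, where $\underline\xi_0$ has density $\pi$ and is independent of $B$. This is a deterministic time change of a stationary diffusion, so $\underline\xi_s$ has density $\pi$ for every $s$. The difference $\underline\xi-\xi$ has continuously differentiable paths, and its derivative is nonpositive wherever the difference is positive. Hence
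$$
\xi_s\ge\underline\xi_s-(\underline\xi_0-\xi_0)^+ .
$$
The function $\varphi$ is nondecreasing and $1$-Lipschitz. By (A.1) and (A.2),
$$
\mathbf E\phi_s\ge\beta(1-C/\Lambda),\qquad \mathbf E\,\xi_s^-\le C .
$$
The second bound gives $\mathbf E(\ln U_s)^-\le C$. Since $\beta<1$, we have $U_s\wedge1\ge\beta(1-\xi_s^-/k_s)$.

Thus $\mathbf E\phi_s$ and $\mathbf E(U_s\wedge1)$ are both at least $\alpha e^{L/\Lambda}(1-C_0/\Lambda)$, with $C_0$ independent of $L$. The choice $L=C_0+2$ completes the proof. $\square$

**Proof of Lemma 4.3.** Substituting $1-bu$ as the variable of integration gives
$$
\int_0^1\frac{N(u)^2}u\,du=\frac h{\gamma^2},\qquad \int_0^1n(u)\ln n(u)\,du=-\ln\alpha-\frac{2h}\gamma. \tag{A.3}
$$
For $v\ge s$ let $u_v=e^{-(K_v-K_s)}$, so that $u_v\le e^{-k_*(v-s)}$. Let $v(u)$, $0<u\le1$, be the inverse function. Then
$$
\Gamma_s=\int_0^1\frac{Z_s}{Z_{v(u)\wedge S}}\,du .
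$$
We apply Jensen's inequality with respect to the density $n$. Under this density the set $\{u:v(u)>v\}$ has mass $N(u_v)$. Therefore
$$
\ln\Gamma_s\ge\Theta-\frac12\int_s^SN(u_v)\,dv-\int_0^1n\ln n
\ \ge\ \Theta-\frac1{2k_*}+\ln\alpha+\frac{2h}\gamma,
$$
where $\Theta=\int_s^SN(u_v)\,d\widetilde B_v$ is centred Gaussian under $\mathbf Q$.

We have $0\le k_s-k_v\le k_0(v-s)/(2h)$. By (A.3),
$$
k_s\operatorname{Var}\Theta\le\int_s^\infty N(u_v)^2k_v\,dv+\frac{k_0}{2h}\int_s^\infty(v-s)e^{-2k_*(v-s)}dv\le\frac h{\gamma^2}\Big(1+\frac C\Lambda\Big).
$$
Denote the right-hand side by $k_s\bar\sigma^2$. The event in the lemma implies $\Theta<-z\bar\sigma$, where
$$
z=\frac1{\bar\sigma}\Big(\frac{2h}\gamma-\frac w{k_s}-\frac1{2k_*}\Big)\ge c\sqrt\Lambda .
$$
Using $(a-a')^2\ge a^2-2aa'$, we find
$$
\frac{z^2}2\ge\Big(1-\frac C\Lambda\Big)\Big(2hk_s-2\gamma w-\frac{\gamma k_s}{k_*}\Big)\ge2hk_s-2\gamma w-C .
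$$
The Gaussian tail bound $z^{-1}e^{-z^2/2}$ finishes the proof. $\square$

### A.2 Results for Section 4.2

**Proof of Lemma 4.5.** In this proof the constants do not depend on $L'\ge1$, although the threshold for $\Lambda$ may. In particular we assume $\Delta\le1$. Variances, covariances and independence refer to $\mathbf Q$.

*Step 1: Gaussian variables.* Let
$$
f(w)=\frac{2be^{-w}}{1-be^{-w}}\,\mathbf 1_{\{w\ge0\}} .
$$
This function is integrable and of bounded variation. For $w,w'\ge0$,
$$
f(w+w')\le e^{-w'}f(w),\qquad \exp\Big(-\int_0^wf\Big)=\alpha\,n(e^{-w}),\qquad \int_0^\infty f^2=4h. \tag{A.4}
$$
Define
$$
a_j(v)=k_v\,f(K_v-j\Delta),\qquad \Theta_j=-\int_0^\infty a_j(v)\,d\widetilde B_v,\qquad z_j^2=\operatorname{Var}\Theta_j .
$$
The function $a_j$ vanishes before $\tau_j$. For $j<i\le j^*$ put $\delta_{ij}=\min(1,(i-j)\Delta)$. The substitution $w=K_v$ gives
$$
4hk_*\le z_j^2\le4hk_{\tau_j},\qquad \|a_j\|_{L^\infty}\le C\Lambda,\qquad \|a_j\|_{L^1}\le C,\qquad \|a_i-a_j\|_{L^1}\le C\delta_{ij}. \tag{A.5}
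$$
Decompose
$$
\Theta_i=\rho_{ij}\Theta_j+\eta_{ij},\qquad \rho_{ij}=z_j^{-2}\int_0^\infty a_ia_j\,dv .
$$
The vector $(\eta_{ij})_{i>j}$ is independent of $\Theta_j$. Let $\sigma_{ij}^2=\operatorname{Var}\eta_{ij}$. By (A.4), $a_j\le e^{-\delta_{ij}}a_i$ on $[\tau_i,\infty)$. Also $1-\rho_{ij}=z_j^{-2}\int(a_j-a_i)a_j\,dv$. With (A.5) we obtain
$$
0\le\rho_{ij}\le e^{-\delta_{ij}}\frac{z_i^2}{z_j^2},\qquad |1-\rho_{ij}|\le C\delta_{ij},\qquad
\sigma_{ij}^2\le\|a_i-a_j\|_{L^2}^2\le C\Lambda\delta_{ij}. \tag{A.6}
$$

*Step 2: the events.* With $d_{ij}=z_i^2\delta_{ij}/4$, set
$$
F_j=\{z_j^2<\Theta_j\le z_j^2+1\},\qquad F_j'=\{\eta_{ij}\le d_{ij}\text{ for all }j<i\le j^*\},\qquad E_j=F_j\cap F_j' .
$$
The event $E_j$ is determined by the increments of $\widetilde B$ after $\tau_j$.

Take $L'\ge2/\kappa_T$. Then (A.5) gives $z_j^{-2}\le\Delta/4\le\delta_{ij}/4$. We have $e^{-\delta}\le1-\delta/2$ on $[0,1]$. Hence on $E_j$, for every $i>j$,
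$$
\Theta_i\le z_i^2\Big(e^{-\delta_{ij}}(1+z_j^{-2})+\frac{\delta_{ij}}4\Big)\le z_i^2 .
$$
Thus $E_j\cap F_i=\emptyset$, and the events $E_j$ are pairwise disjoint.

*Step 3: proof of (4.7).* By (A.5) and (A.6), $d_{ij}^2/\sigma_{ij}^2\ge c\min(\Lambda,(i-j)L')$. Since $j^*\le\Lambda^2$, we can fix $L'$ so large that, for all large $\Lambda$,
$$
\sum_{i>j}\exp\Big(-\frac{d_{ij}^2}{4\sigma_{ij}^2}\Big)\le\sum_{m\ge1}e^{-cmL'}+\Lambda^2e^{-c\Lambda}\le\frac12. \tag{A.7}
$$
A union bound gives $\mathbf Q(F_j')\ge1/2$. By (A.5) and (4.3),
$$
\mathbf Q(F_j)\ge\frac{e^{-(z_j+1/z_j)^2/2}}{\sqrt{2\pi}\,z_j}\ge c\,\Lambda^{-1/2}e^{-2hk_{\tau_j}}=c\,\frac{\zeta e^{j\Delta}}\Lambda .
$$
The events $F_j$ and $F_j'$ are independent, so (4.7) follows.

*Step 4: proof of (4.8).* Fix $s\in[\tau_j,S]$ and write $I_i=\int_0^sa_i(v)\,dv$. For $i\ge j$, the covariance of $\widetilde B_s-\widetilde B_{\tau_j}$ and $\Theta_i$ is $-I_i$. Therefore
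$$
\widetilde B_s-\widetilde B_{\tau_j}=-\frac{I_j}{z_j^2}\,\Theta_j+\eta_*,
$$
where $\operatorname{Var}\eta_*\le s-\tau_j$ and the Gaussian vector $(\eta_*,(\eta_{ij})_{i>j})$ is independent of $\Theta_j$. By (A.5) and (A.6), the covariances $e_i=\operatorname{Cov}(\eta_*,\eta_{ij})=\rho_{ij}I_j-I_i$ satisfy
$$
|e_i|\le C\delta_{ij}\le C\,d_{ij}/\Lambda. \tag{A.8}
$$

The variable $Z_{\tau_j}^{-1}$ has $\mathbf Q$-mean one and is independent of the later increments. On $F_j$ we have $\Theta_j>z_j^2$. Hence
$$
\begin{aligned}
\mathbf EP_j(s)&=\mathbf E_{\mathbf Q}\big(Z_s^{-1}\mid E_j\big)
=\mathbf E_{\mathbf Q}\big(e^{\widetilde B_s-\widetilde B_{\tau_j}-(s-\tau_j)/2}\mid E_j\big)\\
&\le e^{-I_j}\,\mathbf E_{\mathbf Q}\big(e^{\eta_*-\frac12\operatorname{Var}\eta_*}\mid F_j'\big)
=e^{-I_j}\,\frac{\mathbf Q(\eta_{ij}+e_i\le d_{ij}\text{ for all }i>j)}{\mathbf Q(F_j')} .
\end{aligned}
$$
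The last equality is the Gaussian change of measure. The numerator exceeds $\mathbf Q(F_j')$ by at most
$$
\sum_{i>j}\mathbf Q\big(d_{ij}<\eta_{ij}\le d_{ij}+|e_i|\big)
\le\sum_{i>j}\frac{|e_i|}{\sqrt{2\pi}\,\sigma_{ij}}\,e^{-d_{ij}^2/(2\sigma_{ij}^2)}
\le\sum_{i>j}\frac{|e_i|}{d_{ij}}\,e^{-d_{ij}^2/(4\sigma_{ij}^2)}\le\frac C\Lambda .
$$
Here we used $ae^{-a^2/4}\le\sqrt{2\pi}$, (A.7) and (A.8). Finally, $\mathbf Q(F_j')\ge1/2$, and $e^{-I_j}=\alpha\,n(e^{j\Delta-K_s})$ by (A.4). This proves (4.8). $\square$
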